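# Linear Regression Lies Between Two Nearly Equal Gaussian Experiments up to Dimension $n^{1-c}$

Claude

*Autonomous unpublished manuscript*

**Summary.** Linear regression with $n$ observations and iid errors of Fisher information $I$ is considered. The design is arbitrary, provided that its maximal leverage $h$ is at most $n^{-c}$ for some $c>0$. The dimension may thus be as large as $n^{1-c}$. For a smooth error density, the model is shown to be more informative than the Gaussian model of precision $I(1-h^\gamma)$ and less informative than that of precision $I/(1-h^\gamma)$. This holds for every $\gamma<1/3$, with Le Cam deficiencies smaller than any power of $n$. The exponent $1/3$ cannot be improved, and exact asymptotic equivalence fails in general. Exact Gaussian minimax constants therefore carry over in every norm, and Gaussian errors are least favourable for all decision problems at once.

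AMS 2020 *subject classification:* 62B15, 62G08, 62J05, 60H07.

*Key words:* Le Cam deficiency, increasing dimension, Fisher information, leverage, convolution theorem, ellipsoid.

## 1 Introduction

Exact constants in nonparametric estimation are usually computed for Gaussian observations (Pinsker (1980), Nussbaum (1985)). One would like to know that little is lost in this way: errors with Fisher information $I$ should be worth as much as Gaussian errors of variance $1/I$.

Belitser and Levit (1996) treat equidistant regression as a sequence of linear models of growing dimension. They observe that their lower bound holds for non-Gaussian errors with $1/I$ in place of the variance, and they suggest that it is exact. They also show that Gaussian errors are least favourable among those of a given variance. These statements concern quadratic loss on ellipsoids, as do the sharp results of Efromovich (1996) for random designs.

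Asymptotic equivalence of experiments covers all bounded losses at once (Brown and Low (1996), Nussbaum (1996)). Grama and Nussbaum (2002) proved it for non-Gaussian errors and Hölder smoothness above $1/2$. In that range the effective number $d$ of parameters satisfies $d^2=o(n)$, and this restriction is a familiar one. Equivalence of the standard models fails at smoothness $1/2$ (Brown and Zhang (1998)). For positive densities of smoothness in $(1/2,1]$, the squared Le Cam distance to white noise is of order $d^2/n$ (Ray and Schmidt-Hieber (2018)). Gaussian approximation of a posterior in total variation is likewise available for $d^2=o(n)$ (Katsevich (2023)).

The classical results on linear models of growing dimension concern M-estimators and the associated tests (Huber (1973), Portnoy (1985), Mammen (1989)). We know of no earlier comparison of the whole experiment with a Gaussian one, at the level of the Fisher information, for general designs with $d\gg\sqrt n$.

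We show that the barrier $d^2=o(n)$ disappears once the Gaussian noise level may change by a factor $1+o(1)$. This amounts to paying with additional observations, as in Le Cam (1974). For a balanced design, slightly more than $n^{2/3}d^{1/3}$ of them suffice throughout the range $d\le n^{1-c}$. The parameter is unrestricted, and the design needs no local structure.

Location experiments are compared by convolution (Torgersen (1972)). For a scalar observation, Lou, Bresler and Pananjady (2024) construct accurate reductions to suitably noisier target models. Our task is to make the loss negligible, and to do so in dimensions where the conditional law of the least squares error can be far from Gaussian. We write this error as a Gaussian vector plus a nonlinear term. We then move the nonlinear term onto a small part of the Gaussian vector, along a path that almost preserves the law.

Three tools in this argument are borrowed. The correcting polynomials are of Cornish–Fisher type. The iterated covariance expansion is that of Nourdin and Peccati (2010); see also Fathi (2021). Operator norms of tensor flattenings are used as in Haagerup and Pisier (1993).

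## 2 The model and main results

Let $\mathcal E$ be the experiment of observing

$$Y_i=\langle x_i,\theta\rangle+\epsilon_i,\qquad i=1,\dots,n,\quad \theta\in\mathbf R^d, \tag{2.1}$$

where the errors are iid with zero mean and variance $\sigma^2<\infty$. Let $X$ be the matrix with rows $x_i$. After a linear change of parameter, $X^TX=\mathrm{Id}$. The maximal leverage is

$$h=\max_i|x_i|^2\ \ge\ d/n .$$

Let $\mathcal G(s)$ be the experiment of observing $\theta+s^{-1/2}\xi$, where $\xi$ is standard Gaussian in $\mathbf R^d$. By sufficiency, it is equivalent to (2.1) with Gaussian errors of variance $1/s$.

We write $\mathrm{TV}$ for the total variation distance, with values in $[0,1]$. The deficiency of an experiment $(P_\theta)$ with respect to an experiment $(P'_\theta)$ is

$$\delta=\inf_{\mathsf K}\sup_\theta \mathrm{TV}(\mathsf KP_\theta,P'_\theta),$$

the infimum being over Markov kernels. For losses in $[0,1]$, every risk function of the second experiment can be matched in the first to within $\delta$.

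We use the following condition on the errors.

$\mathcal S$: *the errors have a density $e^{-\rho}$, where $\rho\in C^\infty(\mathbf R)$ and $\rho^{(k)}$ is bounded for each $k\ge2$.*

It holds for the logistic law, for Student laws with more than two degrees of freedom, and for finite Gaussian location mixtures. Under $\mathcal S$, integration by parts gives $I=\mathbf E\rho'(\epsilon_1)^2=\mathbf E\rho''(\epsilon_1)$.

Fix arbitrary $a>0$, $c>0$ and $0<\gamma<1/3$, and put

$$s_-=I(1-h^\gamma),\qquad s_+=I/(1-h^\gamma). \tag{2.2}$$

Constants $C$ may depend on $a,c,\gamma$ and the error law, but not on $n$, $d$ or the design. The first theorem transfers lower bounds from the Gaussian model.

**Theorem 1** *Let $\mathcal S$ hold and $h\le n^{-c}$. There is a random vector $\zeta\in\mathbf R^n$, independent of $\xi$, such that*

$$\mathrm{TV}\big(\epsilon,\ s_+^{-1/2}X\xi+\zeta\big)\le Cn^{-a}.$$

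*Consequently $\delta(\mathcal G(s_+),\mathcal E)\le Cn^{-a}$.*

The second theorem transfers procedures.

**Theorem 2** *Let $\mathcal S$ hold and $h\le n^{-c}$. There is a randomized estimator $\hat\theta=X^TY+\zeta'$, with $\zeta'$ drawn from a law depending only on the least squares residuals, such that for all $\theta$*

$$\mathrm{TV}\big(\hat\theta-\theta,\ s_-^{-1/2}\xi\big)\le Cn^{-a}.$$

*Consequently $\delta(\mathcal E,\mathcal G(s_-))\le Cn^{-a}$.*

**Remark 1.** Let $T$ be any equivariant estimator, so that $T(y+Xu)=T(y)+u$. By Theorem 1, its error is within $Cn^{-a}$ in total variation of $s_+^{-1/2}\xi+T(\zeta)$. This is a form of the convolution theorem of Hájek (1970) in dimension up to $n^{1-c}$. Theorem 2 shows that the bound is attained, jointly in all coordinates.

Let $\Theta\subset\mathbf R^d$ be star-shaped, with finite diameter $\Delta$ in some seminorm $\|\cdot\|_\circ$. For fixed $v>0$, let $\mathcal R$ be the minimax risk over $\Theta$ for the loss $\|\hat\theta-\theta\|_\circ^v$, with randomized estimators allowed.

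**Corollary 1** *Let $\mathcal S$ hold and $h\le n^{-c}$. Uniformly in $\Theta$ and in the seminorm,*

$$\mathcal R(\mathcal E)=\mathcal R(\mathcal G(I))\,(1+O(h^\gamma))+O(\Delta^vn^{-a}).$$

*Proof.* Take the centre of the star to be $0$. An estimate of seminorm above $2\Delta$ can be replaced by $0$ without increasing the loss, so the loss may be taken bounded by $(3\Delta)^v$. Theorems 1 and 2 then place $\mathcal R(\mathcal E)$ between $\mathcal R(\mathcal G(s_+))$ and $\mathcal R(\mathcal G(s_-))$, up to $C\Delta^vn^{-a}$. Since $t\Theta\subset\Theta$ for $0\le t\le1$, rescaling gives $\mathcal R(\mathcal G(s_-))\le(s_+/s_-)^{v/2}\mathcal R(\mathcal G(s_+))$. □

For a general error law $P$, the Fisher information is $I=\sup(\int\phi'dP)^2/\int\phi^2dP$, the supremum being over smooth $\phi$ of compact support. It may be infinite. It is weakly lower semicontinuous, and $I>\sigma^{-2}$ unless $P$ is Gaussian.

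**Corollary 2** *Let the errors have any law with zero mean and variance $0<\sigma^2<\infty$, and let $h\le n^{-c}$. Then $\delta(\mathcal E,\mathcal G(s))=O(n^{-a})$ for every fixed $s<I$, and also for $s=\sigma^{-2}$.*

*Proof.* Add independent logistic variables of scale $t$ to the observations. The logistic density $p$ satisfies $|p^{(k)}|\le C_kp$ for all $k$. This property passes to convolutions and implies $\mathcal S$. For small $t$ the new Fisher information exceeds $s$, and Theorem 2 applies. This covers $s=\sigma^{-2}$ except for Gaussian errors, where the claim is trivial. □

Thus Gaussian errors are least favourable for every parameter set and every bounded loss.

The last theorem shows that both the gap in (2.2) and a restriction on the leverage are needed. For centred variables, $A\preceq B$ denotes the convex order: $\mathbf E(A-\lambda)_+\le\mathbf E(B-\lambda)_+$ for all $\lambda$.

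**Theorem 3** *Let $\mathcal S$ hold.*

(i) *Suppose that $\inf\rho''>0$ and $\mathbf E\rho'''(\epsilon_1)\ne0$. Take the one-way layout with $d=m^4$ groups of $m$ observations, so that $h=1/m=n^{-1/5}$. If $m\to\infty$ and $s=I+o(h^{1/3})$, then both $\delta(\mathcal E,\mathcal G(s))$ and $\delta(\mathcal G(s),\mathcal E)$ tend to $1$.*

(ii) *Take $X=\mathrm{Id}$ and restrict $\theta$ to $\{-t_n,t_n\}^n$, where $t_n\to0$ and $nt_n^2\to\infty$. Fix $s>0$. Then $\delta(\mathcal E,\mathcal G(s))\to1$ unless $\sqrt s\,\xi_1\preceq\rho'(\epsilon_1)$, and $\delta(\mathcal G(s),\mathcal E)\to1$ unless $\rho'(\epsilon_1)\preceq\sqrt s\,\xi_1$.*

**Remark 2.** Part (i) applies, after centring and normalization, to $\rho(x)=x^2/2+b\sin x$ with small $b\neq0$. Hence the exponent $1/3$ is optimal in each of Theorems 1 and 2.

The vectors in (ii), with $t_n\asymp n^{-\alpha}$, are values at the points $i/n$ of functions from a Hölder ball of exponent $\alpha<1/2$. The logistic score is bounded. On such a ball, therefore, regression with logistic errors does not dominate Gaussian regression of any fixed variance.

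**Remark 3.** The randomizations depend on the error law, and no adaptation to an unknown law is claimed. The case where $h$ tends to zero more slowly than every power of $n$ is left open.

## 3 Examples

Condition $\mathcal S$ is assumed throughout this section.

**Example 1.** Let $\mathcal E_n$ be the model $Y_i=f(i/n)+\epsilon_i$, where the real function $f(t)=\sum_{k\in\mathbf Z}f_ke^{2\pi \mathrm ikt}$ lies in the ellipsoid $\sum a_k^2|f_k|^2\le Q$. Both $a_k=a_{-k}$ and $Q$ may depend on $n$. Let $\mathcal W_n(s)$ be the white noise model $dZ=f\,dt+(ns)^{-1/2}dW$ on the same class.

**Corollary 3** *Suppose that there are nonempty symmetric sets of integers $\mathcal K\subset(-n/2,n/2)$ with $\operatorname{card}\mathcal K\le n^{1-c}$ and*

$$nQ\max_j\sum_{k\equiv j\ (\mathrm{mod}\ n),\ k\notin\mathcal K}a_k^{-2}\to0. \tag{3.1}$$

*Then, with $h=\operatorname{card}\mathcal K/n$,*

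$$\delta(\mathcal W_n(s_+),\mathcal E_n)\to0,\qquad\delta(\mathcal E_n,\mathcal W_n(s_-))\to0.$$

*Proof.* Let $g$ be the part of $f$ with frequencies outside $\mathcal K$. By discrete orthogonality and the Cauchy–Schwarz inequality, both $\sum_ig(i/n)^2$ and $n\int g^2$ are bounded by the left side of (3.1). A shift by $u\in\mathbf R^n$ moves the law of $\epsilon$ by at most $\sqrt I|u|/2$ in total variation, and similarly for white noise. So $g$ may be dropped from both models.

The regression model is then (2.1) with constant leverage $h$. The white noise model reduces to $\mathcal G(s)$ by sufficiency. □

Condition (3.1) is an aliasing condition of the same type as $\mathcal F_3$ of Belitser and Levit (1996). The frequencies in $\mathcal K$ need not be consecutive.

For $a_k=|k|^\alpha$ with $\alpha>1/2$, the condition holds whenever $Q\le n^{2\alpha-1-c'}$ for some $c'>0$. The effective dimension $(nQ)^{1/(2\alpha+1)}$ may then exceed $\sqrt n$ by a power of $n$. For $a_k=e^{b|k|}$ and fixed $Q$, it holds whenever $b\ge n^{-1+c'}$, which allows effective dimension about $n^{1-c'}$.

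**Example 2.** In the same model, take any uniformly bounded convex class of trigonometric polynomials of degree at most $n^{1-c}/3$. It may, for instance, be the corresponding section of a bounded Hölder or Besov class of arbitrarily small smoothness.

By Corollary 1, for every $1\le q\le\infty$ the minimax $\mathbf L_q$-risk equals that in $\mathcal W_n(I)$, up to a factor $1+O(n^{-c\gamma})$ and a term $O(n^{-a})$. The obstruction of Remark 2 therefore comes only from frequencies of order $n^{1-o(1)}$ or higher.

**Example 3.** Let the regressors be independent Gaussian vectors with a common nonsingular covariance and zero mean. With probability tending to one, $h\le C(d+\log n)/n$. The theorems then apply, conditionally on the design, for all $d\le n^{1-c}$.

For paired comparisons $Y_{ij}=\theta_i-\theta_j+\epsilon_{ij}$ along the edges of a connected graph, the leverages are the effective resistances. On a $k$-regular expander with $v$ vertices they are $O(1/k)$, so $k\ge v^c$ suffices. In neither case does the model split into blocks of low dimension.

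## 4 Proofs

For a tensor $T$, let $|T|$ be its Euclidean norm. If $T$ has at least two indices, every division of them into two nonempty groups turns $T$ into a matrix. Let $\|T\|$ be the largest operator norm of these matrices. This is a norm, and it is invariant under permutations of the indices. If one index ranges over $\{1,\dots,d\}$, then

$$|T|\le\sqrt d\,\|T\|. \tag{4.1}$$

Let $\mathrm{He}_k(z)=(-1)^ke^{|z|^2/2}\nabla^ke^{-|z|^2/2}$ be the Hermite tensors, and let $T\cdot\mathrm{He}_k$ denote contraction over $k$ indices. Write $\mathcal N_v$ for the law $N(0,v\,\mathrm{Id})$ on $\mathbf R^d$.

**Lemma 1** (i) *Contract one or more indices of $S$ with indices of $T$, leaving at least one free index on each. The result has norm at most $\|S\|\,\|T\|$.*

(ii) *If $T\in(\mathbf R^d)^{\otimes(j+k)}$ with $j\ge2$, and $q$ is even, then*

$$\mathbf E\|T\cdot \mathrm{He}_k(\xi)\|^q\le C(j,k,q)\,d^j\|T\|^q.$$

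(iii) *For $k\ge2$, $\ \|\sum_ib_ix_i^{\otimes k}\|\le h^{(k-2)/2}\max_i|b_i|$.*

*Proof.* (i) Divide the free indices into inputs and outputs. After exchanging $S$ and $T$ if necessary, $S$ has an input and $T$ has an output. The matrix then factors as $(T\otimes\mathrm{Id})(S\otimes\mathrm{Id})$. Here $S$ maps its inputs to its outputs and the contracted indices, while $T$ maps its inputs and the contracted indices to its outputs.

(ii) Let $M$ be one of the matrices obtained from $T\cdot\mathrm{He}_k(\xi)$. By the diagram formula, $\mathbf E(MM^T)^{q/2}$ is a sum of at most $C(k,q)$ terms. Each term is a chain of $q$ copies of $T$, with further contractions between different copies only.

Attach the copies one at a time along the chain. At each step, the part already built keeps its first row indices free, and the new copy keeps free the indices leading onward. By (i), each term has norm at most $\|T\|^q$, and so trace at most $d^j\|T\|^q$. Now sum over the finitely many choices of $M$.

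(iii) Let $X_j$ have rows $x_i^{\otimes j}$. The matrices in question are $X_j^T\mathrm{diag}(b)X_{k-j}$ with $0<j<k$. The matrix $X_jX_j^T$ is the $j$-th Schur power of $XX^T$. Since $0\le XX^T\le\mathrm{Id}$, the Schur product theorem bounds it by $\mathrm{diag}(|x_i|^{2j-2})\le h^{j-1}\mathrm{Id}$. □

For the next two results fix $a,M>0$ and $0<\kappa<1/2$. Let

$$0<\eta<1,\qquad d\le\eta^{-M},\qquad\beta=\eta^{1-2\kappa},\qquad K=\lceil a+M\rceil. \tag{4.2}$$

Constants may depend on $a,M,\kappa$ and on the constants $C_j$ in the hypotheses. They do not depend on $\eta$ or on any dimension, so we may assume that $\eta$ is small. Let $\omega$ be standard Gaussian in some $\mathbf R^N$, and let $D$ denote differentiation in $\omega$.

The following lemma is the main step. It replaces one nonlinear perturbation of $Z$ by another. The difference is absorbed by a function of a vector $Z'$ that is only weakly correlated with $Z$.

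**Lemma 2** *Let $Z,Z'$ be linear functions of $\omega$, each standard Gaussian in $\mathbf R^d$, with $\mathbf EZ'Z^T=\beta\,\mathrm{Id}$. Let $R_0,R_1:\mathbf R^N\to\mathbf R^d$ be smooth, with $\|D^jR_i\|\le C_j\eta^{j+1}$ everywhere for all $j\ge1$. Then there is a polynomial map $\Phi:\mathbf R^d\to\mathbf R^d$ such that, for $\xi$ independent of $\omega$,*

$$\mathrm{TV}\big(Z+R_0+\eta^K\xi,\ \ Z+R_1+\Phi(Z')+\eta^K\xi\big)\le C\eta^a .$$

*Proof.* Constant vectors can be absorbed in $\Phi$, so assume $\mathbf ER_0=\mathbf ER_1=0$. Put $L=K(K+2)$ and fix an even number

$$q\ge\max\{2(K+2)(L+1),\ M(K+1)/\kappa\}.$$

Write $\|H\|_p=(\mathbf E\|H\|^p)^{1/p}$. All functions below are smooth, with derivatives of polynomial growth.

*Step 1: the correctors.* The matrix $P=(DZ)^TDZ$ is an orthogonal projection. Put

$$\Lambda=\eta^{-1}\big(P+\beta(\mathrm{Id}-P)\big),\qquad \bar DH=(DH)\Lambda .$$

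Then

$$\|\Lambda\|\le\eta^{-1},\qquad\|\Lambda^{-1}\|\le\eta/\beta=\eta^{2\kappa},\qquad DZ\,\Lambda^{-1}=\eta\,DZ,\qquad\|\bar DZ'\|\le2\beta/\eta. \tag{4.3}$$

The last bound follows from $DZ'P=\beta\,DZ$.

For $\mathbf R^d$-valued $H$ define

$$[H]=\max_{1\le j\le2K+3}\|\bar D^jH\|_q .$$

By hypothesis and (4.3), $[R_i]\le C\eta$.

Let $T=(T_1,\dots,T_K)$, where $T_k$ is a symmetric tensor of order $k+1$ on $\mathbf R^d$. Put

$$|T|_*=\max_k\eta^{-k}\|T_k\|,\qquad\Phi_T=\sum_{k=1}^K\beta^{-k}\,T_k\cdot\mathrm{He}_k(Z').$$

For $j\le k$, the derivative $\bar D^j$ of the $k$-th term is a fixed multiple of $\beta^{-k}T_k\cdot\mathrm{He}_{k-j}(Z')$, with $\bar DZ'$ applied to $j$ indices. By Lemma 1 and (4.3), its $\|\cdot\|_q$-norm is at most $Cd^{(K+1)/q}(\eta/\beta)^{k-j}|T|_*$. Hence

$$[\Phi_T]\le C\eta^{-\kappa}|T|_* . \tag{4.4}$$

We work with

$$\Psi=Z+F,\qquad F=(1-t)R_0+tR_1+\Phi_T,\qquad0\le t\le1,\quad|T|_*\le\eta^{1-\kappa}. \tag{4.5}$$

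In this region $[F]\le C\eta^{1-2\kappa}\le1$. The matrix $G=D\Psi\,\Lambda^{-1}$ equals $\eta\,DZ+\bar DF\,\Lambda^{-2}$. Therefore

$$\|\bar D^j(G-\eta\,DZ)\|_q\le C\eta^{1+2\kappa},\qquad0\le j\le2K+2. \tag{4.6}$$

*Step 2: an expansion.* Let $\omega'$ be an independent copy of $\omega$, and define

$$\mathcal TH(\omega)=\int_0^1\mathbf E_{\omega'}(\bar DH)\big(u\omega+\sqrt{1-u^2}\,\omega'\big)\,du .$$

By Jensen's inequality, $\|\bar D^j\mathcal TH\|_p\le\|\bar D^{j+1}H\|_p$. For scalar $H$ and $\phi$, the Gaussian covariance identity reads

$$\operatorname{Cov}(H,\phi(\Psi))=\mathbf E\,\langle(\mathcal TH)G^T,\nabla\phi(\Psi)\rangle .$$

Given a centred $\mathbf R^d$-valued $H$, put $\Gamma_0=H$ and $\Gamma_k=(\mathcal T\Gamma_{k-1})G^T$. Thus $\Gamma_k$ is a random tensor of order $k+1$ on $\mathbf R^d$. For $g$ with bounded derivatives, repeated use of the identity gives

$$\mathbf E\langle H,\nabla g(\Psi)\rangle=\sum_{k=1}^K\langle\mathbf E\Gamma_k,\mathbf E\nabla^{k+1}g(\Psi)\rangle+\mathbf E\langle\Gamma_{K+1},\nabla^{K+2}g(\Psi)\rangle. \tag{4.7}$$

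By the Leibniz rule, $\bar D^j\Gamma_k$ is a sum of contractions of $\bar D^i\mathcal T\Gamma_{k-1}$ with $\bar D^{j-i}G$. Each of the two factors keeps a free index in $\mathbf R^d$. Lemma 1(i), Hölder's inequality and (4.6) give, by induction on $k$,

$$\|\bar D^j\Gamma_k\|_{q/(k+1)}\le C\eta^k[H],\qquad1\le j+k\le2K+3,\quad k\le K+1. \tag{4.8}$$

Let $\Gamma_k^0$ be defined in the same way with $\eta\,DZ$ in place of $G$. Replacing the factors $G$ one at a time, the same induction gives

$$\|\mathbf E\Gamma_k-\mathbf E\Gamma_k^0\|\le C\eta^{k+2\kappa}[H],\qquad1\le k\le K. \tag{4.9}$$

For $l\ge1$, the operation $H\mapsto(\mathcal TH)(\eta\,DZ)^T$ sends $S\cdot\mathrm{He}_l(Z')$ to $\beta\,S\cdot\mathrm{He}_{l-1}(Z')$, for any symmetric $S$. Indeed, differentiation gives a factor $l$, integration of $u^{l-1}$ gives $1/l$, and $DZ'(DZ)^T=\beta\,\mathrm{Id}$. The operation sends constants to zero. Hence

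$$\mathbf E\Gamma_k^0=S_k\qquad\text{when }H=\Phi_S. \tag{4.10}$$

*Step 3: the path.* Let $\mathcal A(H)$ be the list of the symmetrized tensors $\mathbf E\Gamma_1,\dots,\mathbf E\Gamma_K$. It is linear in $H$ and polynomial in $(t,T)$. By (4.4) and (4.8)–(4.10), in the region (4.5),

$$|\mathcal A(R_1-R_0)|_*\le C\eta,\qquad|\mathcal A(\Phi_S)-S|_*\le C\eta^{\kappa}|S|_*\le\tfrac12|S|_* .$$

So the equation

$$\mathcal A(R_1-R_0+\Phi_{\dot T})=0$$

determines $\dot T$ as a smooth function of $(t,T)$, and $|\dot T|_*\le C\eta$. The solution of this ordinary differential equation with $T(0)=0$ stays in the region (4.5) for $0\le t\le1$.

Let $\Psi_t$ be the resulting path. Its endpoints are $Z+R_0$ and $Z+R_1+\Phi_{T(1)}$. The derivative $H=\dot\Psi_t$ is centred, and $[H]\le1$. Since the derivatives of $g$ are symmetric, the sum in (4.7) vanishes for this $H$. Thus

$$\frac d{dt}\mathbf Eg(\Psi_t)=\mathbf E\langle\Gamma_{K+1},\nabla^{K+2}g(\Psi_t)\rangle. \tag{4.11}$$

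*Step 4: integration by parts.* Take $g(x)=\mathbf P(x+\eta^K\xi\in E)$ for a Borel set $E$. Bessel's inequality for Hermite polynomials gives $|\nabla^kg|\le\sqrt{k!}\,\eta^{-Kk}$.

Define the Sobolev norms $|H|_{k,p}=\sum_{j\le k}(\mathbf E|D^jH|^p)^{1/p}$, and let $D^*$ be the adjoint of $D$ for the Gaussian measure. We use Meyer's inequality for Hilbert-valued functions: for $k\ge1$ and $1<p<\infty$,

$$|D^*H|_{k-1,p}\le C(k,p)\,|H|_{k,p},$$

with a constant independent of all dimensions (Nualart (2006), Proposition 1.5.7).

Put $A=DF(DZ)^T=\eta\,\bar DF(DZ)^T$. By (4.3), $\|D^jA\|_q\le\eta$ for $0\le j\le K+2$. Let $B=\sum_{l=0}^{L-1}(-A)^l$, so that

$$\mathrm{Id}=D\Psi\,(DZ)^TB+(-A)^L.$$

Set $\Xi_{K+2}=\Gamma_{K+1}$ and $\Xi_{k-1}=D^*((DZ)^TB\,\Xi_k)$, where all operations act on the last index. Then

$$\mathbf E\langle\Xi_k,\nabla^kg(\Psi)\rangle=\mathbf E\langle\Xi_{k-1},\nabla^{k-1}g(\Psi)\rangle+\mathbf E\langle(-A)^L\Xi_k,\nabla^kg(\Psi)\rangle. \tag{4.12}$$

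Contraction with $D^jA$ over one index multiplies a Euclidean norm by at most $\|D^jA\|$. Hence multiplication by $A$ is bounded from $|\cdot|_{k,p}$ to $|\cdot|_{k,p'}$, where $1/p'=1/p+1/q$. Starting from (4.1) and (4.8), and applying Meyer's inequality at each step, we obtain

$$|\Xi_k|_{k,p_k}\le C\sqrt d\,\eta^{K+1},\qquad\frac1{p_k}=\frac{K+2+(K+2-k)L}q\le\frac12 .$$

The last term of (4.12) is therefore at most $C\eta^{L-Kk}\sqrt d\,\eta^{K+1}$ in absolute value, and $L\ge Kk$. Also $|\mathbf E\,\Xi_0\,g(\Psi)|\le C\sqrt d\,\eta^{K+1}$. So (4.11) is bounded in absolute value by $C\sqrt d\,\eta^{K+1}\le C\eta^a$, uniformly in $E$. Integration over $t$ proves the lemma. □

**Proposition 1** *Assume (4.2). Let $\nu$ be a probability measure on $\mathbf R^d$ with smooth density proportional to $e^{-V}$, where everywhere*

$$\|\nabla^2V-\mathrm{Id}\|\le C_2\eta^2,\qquad\|\nabla^kV\|\le C_k\eta^k\quad(k\ge3).$$

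*Then there are probability measures $\mu_+,\mu_-$ such that*

$$\mathrm{TV}\big(\nu,\ \mathcal N_{1-\beta^2}*\mu_+\big)+\mathrm{TV}\big(\nu*\mu_-,\ \mathcal N_{1/(1-\beta^2)}\big)\le C\eta^a .$$

*Proof.* We first represent $\nu$, approximately, as the law of a perturbed Gaussian vector. Take independent standard Gaussian vectors $\omega_0,\omega_1,\dots$ in $\mathbf R^d$ and a step $0<\tau<1$. Put $U_0=Z_0=\omega_0$ and

$$U_{l+1}=U_l-\tau\nabla V(U_l)+\sqrt{2\tau-\tau^2}\,\omega_{l+1},\qquad Z_{l+1}=(1-\tau)Z_l+\sqrt{2\tau-\tau^2}\,\omega_{l+1}.$$

Each $Z_l$ is standard Gaussian. As $\tau\to0$ with $l\tau$ fixed, $U_l$ converges in law to the Langevin diffusion with Lipschitz drift $-\nabla V$. Since $V$ is strongly convex, that diffusion converges in law to $\nu$. By Scheffé's lemma, we can fix $\tau$ and $l$ so that $U=U_l$ satisfies

$$\mathrm{TV}\big(U+\eta^K\xi,\ \nu*\mathcal N_{\eta^{2K}}\big)\le\eta^a. \tag{4.13}$$

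Put $w(u)=\nabla V(u)-u$ and $R^{(l)}=U_l-Z_l$. Then $R^{(0)}=0$ and

$$R^{(l+1)}=(1-\tau)R^{(l)}-\tau w(U_l),\qquad\|\nabla^iw\|\le C_{i+1}\eta^{i+1}\quad(i\ge1).$$

We claim that $\|D^jR^{(l)}\|\le C'_j\eta^{j+1}$ for all $j\ge1$, uniformly in $l$ and $\tau$. Suppose this holds for smaller orders, so that $\|D^iU_l\|\le C\eta^{i-1}$ for $1\le i<j$.

By the chain rule, $D^j[w(U_l)]$ is a sum of contractions of $\nabla^iw$ with $i$ derivatives of $U_l$ whose orders add up to $j$. By Lemma 1(i), each term with $i\ge2$ has norm at most $C\eta^{j+1}$. The term with $i=1$ has norm at most $C_2\eta^2\|D^jR^{(l)}\|$, plus $C_2\eta^2$ if $j=1$. Therefore

$$\|D^jR^{(l+1)}\|\le(1-\tau/2)\|D^jR^{(l)}\|+C\tau\eta^{j+1},$$

which proves the claim. Thus $U=Z+R$, with $R$ as required in Lemma 2.

Enlarge $\omega$ by an independent standard Gaussian vector $\xi'\in\mathbf R^d$, and put $b=\sqrt{1-\beta^2}$. We apply Lemma 2 twice.

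First take $Z'=\beta Z+b\xi'$, $R_0=R$ and $R_1=0$. Up to the smoothing term, $U$ is close to

$$(Z-\beta Z')+\big(\beta Z'+\Phi(Z')\big).$$

The two summands are independent, and the first has law $\mathcal N_{1-\beta^2}$.

Next take $bZ+\beta\xi'$ in the role of $Z$, with $Z'=\xi'$, $R_0=0$ and $R_1=bR$. Up to the smoothing term, a standard Gaussian vector is close to

$$bU+\big(\beta\xi'+\Phi(\xi')\big).$$

The summands are again independent. Now divide by $b$.

In both cases (4.13) lets us replace the law of $U$ by $\nu$. It remains to remove the smoothing. For a density $p$,

$$\mathrm{TV}(p,\,p*\mathcal N_v)\le\sqrt{vd}\int|\nabla p| .$$

For $\nu$, the integral is at most $(\int|\nabla V|^2d\nu)^{1/2}=(\int\operatorname{tr}\nabla^2V\,d\nu)^{1/2}\le\sqrt{2d}$. The same bound holds for the Gaussian laws involved, and it is preserved by convolution. So the smoothing costs at most $Cd\eta^K\le C\eta^a$. □

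**Proof of Theorems 1 and 2.** We may assume that $n$ is large. Call a probability *negligible* if it is smaller than every power of $n$, uniformly in the design. Put $\eta=h^{1/6}$ and $\varrho=h^{1/3}$.

Write $U=X^T\epsilon$ and $r=\epsilon-XU$. Then $r$ is the vector of residuals, and $X^TY=\theta+U$. The conditional law $\nu_r$ of $U$ given $r$ has density proportional to

$$\exp\Big\{-\sum_i\rho(r_i+\langle x_i,u\rangle)\Big\}.$$

We shall replace $\nu_r$ by a measure to which Proposition 1 applies. We use two inequalities for independent random symmetric $d\times d$ matrices $M_i$ (Tropp (2012)):

- If $0\le M_i\le h\,\mathrm{Id}$ and $\sum\mathbf EM_i=\mu\,\mathrm{Id}$, then $\mathbf P(\lambda_{\min}(\sum M_i)\le\mu/2)\le de^{-\mu/(8h)}$.
- If $\mathbf EM_i=0$ and $M_i^2\le A_i^2$ with $A_i$ nonrandom, then $\mathbf P(\|\sum M_i\|\ge t)\le2d\exp\{-t^2/(8\|\sum A_i^2\|)\}$.

*Localization.* Let $J$ be an odd integer of order $1/\eta$. Assign the observations to $J$ groups at random. By the first inequality, some assignment has Gram matrices $\Sigma_l\ge\mathrm{Id}/(2J)$ in all groups. Fix such an assignment.

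The least squares errors $U^{(l)}=\Sigma_l^{-1}\sum_{j\in\text{group }l}x_j\epsilon_j$ are independent, and $U^{(l)}-U$ is a function of $r$. Hence

$$e_i=\epsilon_i-\operatorname{median}_l\langle x_i,U^{(l)}\rangle$$

is also a function of $r$. By Chebyshev's inequality,

$$\mathbf P\big(|\langle x_i,U^{(l)}\rangle|>\varrho/2\big)\le8\sigma^2Jh/\varrho^2\le C\eta.$$

So $\mathbf P(\max_i|\epsilon_i-e_i|>\varrho/2)\le n2^J(C\eta)^{J/2}$, which is negligible.

By the second inequality, $\|\sum_i(\rho''(\epsilon_i)-I)x_ix_i^T\|\le\varrho$ except with probability at most $2d\exp\{-\varrho^2/(Ch)\}$. This too is negligible.

Let $A_r$ and $B_r$ be the sets of $u$ for which $\max_i|r_i+\langle x_i,u\rangle-e_i|$ is at most $\varrho/2$ and $\varrho$, respectively. By Markov's inequality and the boundedness of $\rho'''$, outside a negligible set of $r$ we have

$$\nu_r(A_r)\ge1-n^{-a},\qquad\Big\|\sum_i\rho''(e_i)x_ix_i^T-I\,\mathrm{Id}\Big\|\le C\varrho. \tag{4.14}$$

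*Modification of the density.* Fix such an $r$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and zero outside $[-2,2]$. Define $\rho_i$ to agree with $\rho$ on $[e_i-\varrho,e_i+\varrho]$ and to satisfy

$$\rho_i''(t)=\rho''(e_i)+\chi\big((t-e_i)/\varrho\big)\big(\rho''(t)-\rho''(e_i)\big).$$

Then $|\rho_i''-\rho''(e_i)|\le C\varrho$, and $|\rho_i^{(k)}|\le C_k\varrho^{3-k}$ for $k\ge3$.

Put $V(u)=\sum_i\rho_i(r_i+\langle x_i,u\rangle)$. By (4.14) and Lemma 1(iii),

$$\|\nabla^2V-I\,\mathrm{Id}\|\le C\eta^2,\qquad\|\nabla^kV\|\le C_k\varrho^{3-k}h^{(k-2)/2}=C_k\eta^k\quad(k\ge3). \tag{4.15}$$

The probability measure $\tilde\nu\propto e^{-V}$ is proportional to $\nu_r$ on $B_r$. Since $\nabla^2V\ge(I/2)\mathrm{Id}$, it satisfies $\operatorname{Var}\phi\le(2/I)\int|\nabla\phi|^2d\tilde\nu$ (Brascamp and Lieb (1976)).

The set $B_r$ contains the unit neighbourhood of $A_r$, because $\sqrt h\le\varrho/2$. Taking $\phi(u)=(1-\operatorname{dist}(u,A_r))_+$, we get

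$$\tilde\nu(A_r)\,\tilde\nu(B_r^c)\le(2/I)\,\tilde\nu(B_r\setminus A_r).$$

Hence $\tilde\nu(B_r^c)\le C\nu_r(B_r\setminus A_r)/\nu_r(A_r)\le Cn^{-a}$. It follows that $\mathrm{TV}(\nu_r,\tilde\nu)\le Cn^{-a}$.

*Conclusion.* Rescale by $\sqrt I$. By (4.15), Proposition 1 applies to $\tilde\nu$ with $M=6/c$, with $1-2\kappa=3\gamma$, and with $6a/c$ in place of $a$. Then $\beta^2=h^\gamma$, and we obtain measures $\mu_\pm(r)$ such that

$$\mathrm{TV}\big(\nu_r,\ \mathcal N_{1/s_+}*\mu_+(r)\big)+\mathrm{TV}\big(\nu_r*\mu_-(r),\ \mathcal N_{1/s_-}\big)\le Cn^{-a}. \tag{4.16}$$

These measures can be chosen measurably in $r$. Indeed, the left side is weakly continuous in $\mu_\pm$. From a fixed countable dense family of pairs, take the first that satisfies (4.16) with $2C$. On the negligible set take point masses at zero.

Given $r$, draw $\zeta_\pm$ from $\mu_\pm(r)$, independently of $U$ and $\xi$. Integrating (4.16) over $r$ proves Theorem 1 with $\zeta=r+X\zeta_+$, and Theorem 2 with $\zeta'=\zeta_-$. The Markov kernels are $z\mapsto Xz+\zeta$ and $Y\mapsto\hat\theta$. □

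For Theorem 3 we accumulate a small difference of Bayes risks over many coordinates, following the idea of Brown and Zhang (1998).

**Lemma 3** *Suppose that, for some prior and some loss with values in $[0,1]$, the Bayes risk of $\mathcal E_1$ exceeds that of $\mathcal E_2$ by $\Delta>0$. Then the $d$-fold products, with a separate parameter in each factor, satisfy $\delta(\mathcal E_1^d,\mathcal E_2^d)\ge1-C/(d\Delta^2)$.*

*Proof.* Use the product prior and any rule in $\mathcal E_1^d$. Given the data and the decisions, the $d$ losses are independent. Their conditional means are at least the minimal posterior risks, which are iid with mean equal to the Bayes risk.

By Chebyshev's inequality, the average loss exceeds the midpoint of the two Bayes risks with probability at least $1-C/(d\Delta^2)$. In $\mathcal E_2^d$, a nearly Bayes rule applied to each factor stays below the midpoint with such a probability. □

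**Proof of Theorem 3.** (i) Consider one group, with $U$ and $r$ as above. The conditional density of $U$ is proportional to $e^{-V(u)}$, where now $V(u)=\sum_{i\le m}\rho(r_i+u/\sqrt m)$. With $c_0=\inf\rho''$,

$$c_0\le V''\le C,\qquad|V'''|\le Cm^{-1/2},\qquad|V''''|\le Cm^{-1}.$$

Let $u^*$ minimize $V$. The conditional density of $W=U-u^*$ is at most $Ce^{-c_0w^2/2}$, so $|W|\le m^{0.1}$ outside a negligible event. Combining this with Hoeffding's inequality for $V''(U)$ and $V'''(U)$, we find that outside a negligible set of $r$

$$V''(u^*)=I+O(m^{-0.4}),\qquad\sqrt m\,V'''(u^*)=\mathbf E\rho'''(\epsilon_1)+O(m^{-0.4}).$$

Let $\varphi$ be the centred normal density of variance $1/V''(u^*)$. By Taylor's formula, the conditional density of $W$ equals

$$\varphi(w)\big(1-V'''(u^*)w^3/6\big)+O(m^{-1})\,e^{-c_0w^2/4}. \tag{4.17}$$

Put $\mu=\mathbf E\rho'''(\epsilon_1)/I^3$. For $\lambda\in\{0,\mu\}$, take as the loss the following function of the estimation error:

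$$\ell(z)=z^4-6z^2/I+3/I^2+4\lambda m^{-1/2}z.$$

Its convolution with the centred normal law of variance $1/I+\tau$ is $z^4+6\tau z^2+3\tau^2+4\lambda m^{-1/2}z$.

Substitute $z=m^{-1/6}y$. Use (4.17) together with the identity $\mathbf E[N^3\phi(N)]=3v^2\mathbf E\phi'(N)+v^3\mathbf E\phi'''(N)$, valid for centred normal $N$ of variance $v$. Uniformly in $y$, we get

$$m^{2/3}\,\mathbf E[\ell(z+W)\mid r]=y^4+4(\lambda-\mu)y+o(1)(1+y^4),$$

$$m^{2/3}\,\mathbf E\,\ell(z+s^{-1/2}\xi_1)=y^4+4\lambda y+o(1)(1+y^4).$$

The infima over $y$ tend to $-3|\lambda-\mu|^{4/3}$ and $-3|\lambda|^{4/3}$, respectively.

These limits are unchanged if $\ell$ is replaced by $\min(\ell,m)$. For $|z|\le m^{1/8}$ the change in the expectations is negligible, and for larger $|z|$ the truncated expectations exceed $1$.

Now take $\theta$ uniform on $[-b,b]$ and let $b\to\infty$ with $m$ fixed. Then $\theta+U$ becomes independent of $(r,U)$ in total variation, and likewise in the Gaussian model. So the Bayes risks converge to the expected infima over $z$.

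After rescaling the truncated loss to $[0,1]$, the two Bayes risks differ by at least $m^{-5/3}/C$ for large $b$. The difference favours the regression model when $\lambda=0$ and the Gaussian model when $\lambda=\mu$. Since $dm^{-10/3}\to\infty$, Lemma 3 proves (i).

(ii) Consider one coordinate, with $\theta=t_n\varsigma$ for a uniform random sign $\varsigma$. For a decision $u\in\{0,1\}$, use the bounded loss $-u(\varsigma-\lambda t_n)$. The posterior mean of $\varsigma$ is

$$\tanh\tfrac12\big(\rho(Y+t_n)-\rho(Y-t_n)\big).$$

Divided by $t_n$, it tends to $\rho'(\epsilon_1)$ and is dominated by $C(1+|\epsilon_1|)$. So the Bayes risk is

$$-t_n\big(\mathbf E(\rho'(\epsilon_1)-\lambda)_++o(1)\big).$$

In $\mathcal G(s)$ the same formula holds with $\sqrt s\,\xi_1$ in place of $\rho'(\epsilon_1)$. If the relevant convex order fails, some $\lambda$ gives a difference of order $t_n$ with the required sign. Since $nt_n^2\to\infty$, Lemma 3 applies. □
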